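# Finitely Many SVDs Solve the Best Low-Multilinear-Rank Approximation Problem Only in the Matrix Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-iterative algorithms for low-multilinear-rank (mrank) tensor approximation combine finitely many singular value decompositions (SVDs) and return a suboptimal result. This paper shows that the suboptimality is unavoidable. We allow exact arithmetic, comparisons, radicals, and SVDs and Hermitian eigendecompositions of any size. For every format and target mrank, real or complex, either the problem is a matrix problem solved by one SVD, or every such algorithm misses the optimum almost everywhere on some open set. For real tensors of order at least three, we find the exact obstruction when the target is rank one or the dimensions are large compared with the target. The Galois group of the $d$ complex critical points is then the full symmetric group, and the best approximation of a generic tensor is computable if and only if all these points are real. Otherwise, one non-Hermitian eigenproblem of order $d$ suffices, but no finite number of smaller ones does. For rank-one approximation of real cubical Gaussian tensors, the computable case has exponentially small probability.

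**Index Terms**—Multilinear rank, low-rank approximation, tensor, non-iterative algorithm, Galois group.

## I. INTRODUCTION

Approximation by a tensor of low multilinear rank (mrank) is a basic operation in subspace analysis and compression. For matrices, one truncated singular value decomposition (SVD) gives the optimum. For higher orders, one chooses between iterative methods [1], which seek a stationary point as a limit, and non-iterative methods [2]–[5], which stop after a few SVDs and accept an excess error. The latter have been improved by rearranging their SVDs and projections, as in the SeLRAP algorithm of Goulart and Comon [5]. This raises the question of where such improvements end. Could some finite arrangement of SVDs, perhaps of much larger matrices built from the data, return the optimum?

NP-hardness does not answer this question, since it concerns growing sizes and running times. Nor does unsolvability by radicals, since an SVD already solves polynomial equations with arbitrarily large symmetric Galois groups. What limits the SVD is that these equations have only real roots. We use this to prove three results.

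1. *Classification (Theorem 11).* Over $\mathbb R$ or $\mathbb C$, a finite SVD-based algorithm that is exact for almost every input exists only when the mrank constraint reduces to a rank constraint on one unfolding. In all other cases, even the optimal error cannot be computed.

2. *Exact criterion (Theorem 7, Corollary 8).* Consider real tensors of order $N\ge3$, with a rank-one target or with dimensions $I_n\ge(1+\sum_mR_m)R_n$. A generic tensor has a computable best approximation precisely when all its $d$ complex critical points are real. Otherwise, a non-Hermitian eigenproblem of order at least $d$ is needed.

3. *Typical tensors (Proposition 13).* For rank-one approximation of a real Gaussian $I\times\dots\times I$ tensor of fixed order $N\ge3$, the computable case has probability at most $(N-1)^{-NI/2+o(I)}$.

These results are unconditional. They concern exact computation, and do not preclude approaching the optimum within a given tolerance.

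*Notation:* Tensors have format $\mathbf i=(I_1,\dots,I_N)$, with $I_n\ge2$. The mode-$n$ product is $\bullet_n$, the mode-$n$ unfolding of $\mathcal X$ is $\mathbf X_{\langle n\rangle}$, and $\|\cdot\|$ is the Frobenius norm. The target $\mathbf r=(R_1,\dots,R_N)$ satisfies $1\le R_n\le\min\{I_n,\prod_{m\ne n}R_m\}$, which entails no loss of generality. Mode $n$ is *truncated* if $R_n<I_n$, and *saturated* if $R_n=\prod_{m\ne n}R_m$. The symmetric and alternating groups are $S_d$ and $A_d$.

## II. STATE OF THE ART

We consider the problem
$$\varepsilon(\mathcal X)=\varepsilon_{\mathbf r}(\mathcal X)=\min_{\operatorname{mrank}(\mathcal Y)\le\mathbf r}\|\mathcal X-\mathcal Y\|^2.\tag{1}$$

### A. Non-iterative algorithms

The truncated higher-order SVD [2] and its sequential version [3] have squared error at most $N\varepsilon(\mathcal X)$. This factor is tight for both when $N\ge3$ [6]. SeROAP [4] adds a projection stage for rank one. SeLRAP [5] extends it to any mrank, and is shown there to be at least as accurate as [2], [3] for $\mathbf r=(1,R,R)$. These analyses concern individual algorithms. The problem itself is NP-hard already for rank one [7].

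### B. Critical points

The number $d$ of complex critical points of a general instance is called its Euclidean distance degree [8]. Friedland and Ottaviani [9] computed it for rank one. Their formula gives $d\ge6$ when $N\ge3$, with equality for $2\times2\times2$ tensors. For the format $(I,\dots,I)$ and fixed $N\ge3$, Pantone [10] showed that this number satisfies
$$d_N(I)=(N-1)^{NI+O(\log I)}.\tag{2}$$
Draisma and Horobeţ [11] gave an integral formula for the average number of real critical points. A large $d$ is no obstruction by itself: rank-$R$ approximation of an $I\times I$ matrix has $d=\binom IR$.

### C. Galois-theoretic obstructions

Galois theory has been used to exclude solutions of geometric problems by radicals [12], or by roots of polynomials of bounded degree [13]. Neither model contains SVDs of arbitrary size. Our Lemma 1 is a counterpart of the classical *casus irreducibilis* [14]: it exploits the presence of nonreal roots, rather than their absence. To determine Galois groups, we follow Harris's strategy [15] of finding a transposition and studying pairs of solutions.

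## III. FINITE SVD-BASED ALGORITHMS

### A. Model

Fix a countable field $K_0\subset\mathbb R$ containing the real and imaginary parts of all constants used. The *coordinates* of a tensor are its entries, or their real and imaginary parts in the complex case. They generate a field $K_0(\mathcal X)\subset\mathbb R$. We call $\mathcal X$ *generic* if its coordinates are algebraically independent over $K_0$. Almost every tensor is generic.

An extension $K\subset K'\subset\mathbb R$ is a *$k$-step* if either

- (a) $K'$ is the splitting field over $K$ of a polynomial, of any degree, whose roots are all real; or
- (b) $K'=M\cap\mathbb R$, where $M$ is the splitting field over $K$ of $(z^2+1)p(z)\bar p(z)$, and $p\in K(\sqrt{-1})[z]$ is a binomial $z^j-a$ or has degree at most $k$.

A number or tensor is *$k$-computable* from $K$ if its coordinates lie in a finite tower of $k$-steps over $K$. By default, $K=K_0(\mathcal X)$.

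Steps (a) provide singular values and Hermitian eigenvalues. The associated vectors follow by elimination and Gram–Schmidt orthonormalization, which is how we fix them when they are not unique. Steps (b) provide radicals, and comparisons create no new numbers.

Hence any algorithm that halts after finitely many such operations has a $1$-computable output, even if their number depends on the input. This includes the methods of [2]–[5], followed by any finite number of sweeps of [1]. If general eigenproblems of order at most $k$ are also allowed, the output is $k$-computable.

### B. An obstruction

Let $z\in\mathbb R$ be algebraic over $K\subset\mathbb R$, and let $d\ge5$. An *obstruction of order $d$* for $z$ consists of a finite Galois extension $L\subset\mathbb C$ of $K$ containing $z$, a subgroup $D\subset\operatorname{Gal}(L/K)$ containing complex conjugation $c$, and an action of $D$ on $d$ points such that:

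- the image of $D$ contains $A_d$;
- $c$ acts nontrivially;
- the stabilizer of $z$ in $D$ fixes one of the points.

We say that $z$ has *type $d$* if its minimal polynomial has degree $d$, a nonreal root, and a Galois group containing $A_d$. The action on the roots is then an obstruction.

**Lemma 1.** *A number with an obstruction of order $d$ is not $(d-1)$-computable from $K$.*

*Proof.* Let $K=F_0\subset F_1\subset\cdots$ be a tower of $(d-1)$-steps, and put $D_j=D\cap\operatorname{Gal}(L/L\cap F_j)$. Each $D_j$ contains $c$, since $F_j$ is real. We show by induction that the image of $D_j$ contains $A_d$. Recall that every nontrivial normal subgroup of $A_d$ or $S_d$ contains $A_d$.

In a step (a), $F_{j+1}/F_j$ is Galois, so $D_{j+1}$ is normal in $D_j$. Its image is nontrivial because it contains that of $c$.

In a step (b), the group $D'=D\cap\operatorname{Gal}(L/L\cap M)$ is normal in $D_j$ and contained in $D_{j+1}$. Moreover, $D_j/D'$ is a subquotient of $\operatorname{Gal}(M/F_j)$. The composition factors of the latter are cyclic or have order at most $(d-1)!<d!/2$, so it does not have $A_d$ as a subquotient. Thus the image of $D'$ is nontrivial, which completes the induction.

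If $z$ belonged to $F_j$, then $D_j$ would fix $z$, and hence one of the $d$ points. This contradicts the transitivity of $A_d$. ∎

### C. From special tensors to open sets

**Lemma 2.** *Let $\mathcal X_0$ and $\mathcal B$ have coordinates in a countable field $K$, with $K_0\subset K\subset\mathbb R$. Suppose that $\varepsilon(\mathcal X_0+s^{-1}\mathcal B)\to z$ as $s\downarrow0$, where $z$ has type $d$ over $K$. Then there is a nonempty open set of tensors on which $\varepsilon(\mathcal X)$ is not $(d-1)$-computable for any generic $\mathcal X$.*

*Proof.* The function $\varepsilon$ is continuous and semialgebraic over $\mathbb Q$. Hence $\Phi(\mathcal X,\varepsilon(\mathcal X))=0$ for a polynomial $\Phi$ over $\mathbb Q$ whose leading coefficient and discriminant in the last variable are nonzero polynomials.

Choose $\mathcal E$ with coordinates algebraically independent over $K$. Put $K_1=K(\mathcal E)$ and $\mathcal X(s)=s^{-1}\mathcal B+\mathcal X_0+s\mathcal E$. The number $z$ still has type $d$ over $K_1$. Also $\varepsilon(\mathcal X(s))\to z$, because $\sqrt\varepsilon$ is $1$-Lipschitz.

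The roots of $\Phi(\mathcal X(s),\cdot)$ are distinct Puiseux series with coefficients in the algebraic closure $\overline{K_1}$, and they converge for small $s>0$. One of them, $\zeta$, equals $\varepsilon(\mathcal X(s))$ and has constant term $z$. Let $L$ be the field generated by these roots over $K_0(\mathcal X(s))$.

The group $\operatorname{Gal}(\overline{K_1}/K_1)$ acts on $L$ coefficientwise. Its image $D$ in $\operatorname{Gal}(L/K_0(\mathcal X(s)))$ contains complex conjugation. The constant terms of the series in the orbit $D\zeta$ are the $d$ conjugates of $z$. The action of $D$ on them has the three properties of an obstruction for $\zeta$.

Now substitute a small $s_0>0$ that is transcendental over $K_1$. The substitution is injective, because it is injective on $K_1[s]$ and the series are algebraic over that ring. It also commutes with conjugation. So $\varepsilon$ has an obstruction at the generic tensor $\mathcal X(s_0)$.

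On a small ball around $\mathcal X(s_0)$, the roots of $\Phi$ are distinct analytic functions. Conjugation permutes them in a fixed way, and one of them is $\varepsilon$. Evaluation at any generic point of the ball is likewise injective on the ring they generate over $K_0[\mathcal X]$. It therefore transports the obstruction to that point, and Lemma 1 applies. ∎

## IV. THE GALOIS GROUP OF THE CRITICAL POINTS

This section concerns the real problem with $N\ge3$.

### A. Preliminaries

Extend the inner product *bilinearly* to $V=\mathbb C^{I_1\times\dots\times I_N}$. Let $\mathbb S\subset V$ be the smooth irreducible variety of tensors of mrank exactly $\mathbf r$. For $\mathcal Y\in\mathbb S$, let $U(\mathcal Y)=(U_n(\mathcal Y))_n$ be the column spaces of its unfoldings. The tangent space at $\mathcal Y$ contains $\bigotimes_nU_n(\mathcal Y)$ and is contained in $\mathbb T(U(\mathcal Y))$, where
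$$\mathbb T(U)=\sum_{n=1}^NU_1\otimes\dots\otimes U_{n-1}\otimes\mathbb C^{I_n}\otimes U_{n+1}\otimes\dots\otimes U_N.$$
These spaces form a vector bundle over a compact product of Grassmannians.

We call $\mathcal Y\in\mathbb S$ a *critical point* of $\mathcal X$ if $\mathcal X-\mathcal Y$ is orthogonal to the tangent space at $\mathcal Y$. Its *value* is $\langle\mathcal X-\mathcal Y,\mathcal X-\mathcal Y\rangle$. The pairs $(\mathcal Y,\mathcal X)$ form an affine bundle over $\mathbb S$, which is irreducible of dimension $\dim V$. Its projection to $V$ is an unramified $d$-sheeted covering outside some hypersurface $\Delta$ [8]. The monodromy group $\mathrm{Mon}$ of this covering is its Galois group over $\mathbb C(V)$ [15].

**Lemma 3.** *Let $\mathcal X$ be real and generic. Its best approximation is a critical point. Each critical point is given by the same rational function, over $\mathbb Q$, of $\mathcal X$ and its value. The $d$ values are the roots of an irreducible polynomial over $K_0(\mathcal X)$ whose Galois group contains $\mathrm{Mon}$.*

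*Proof.* Suppose a best approximation $\mathcal Y$ has mrank $\mathbf r'\ne\mathbf r$. The residual is orthogonal to the tangent space $T'$ of the mrank-$\mathbf r'$ manifold. It is also orthogonal to $\bigotimes_nU_n$, for any real spaces $U_n\supset U_n(\mathcal Y)$ of dimensions $R_n$.

This product is not contained in $T'$. That is clear if two ranks are deficient. If only $R'_n<R_n$, take $\mathbf v\in U_n\setminus U_n(\mathcal Y)$. Then $T'$ meets $\mathbf v\otimes\bigotimes_{m\ne n}U_m$ in dimension $R_n'<\prod_{m\neq n}R_m$. So such tensors $\mathcal X$ form a lower-dimensional set, semialgebraic over $\mathbb Q$, and are not generic.

Along a sheet, the value $v$ has differential $2\langle\mathcal X-\mathcal Y,\mathrm d\mathcal X\rangle$, so $\mathcal Y=\mathcal X-\nabla v/2$. The derivatives of an algebraic function lie in the field it generates. Thus $v$ generates the function field of the covering, and the remaining claims follow. ∎

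The next lemma controls the branching of all sheets, including those that escape to infinity or lose rank.

**Lemma 4.** *Let $\mathcal X_*$ be a smooth point of $\Delta$ with normal vector $\mathcal W$. Let $(\mathcal Y_j,\mathcal X_j)$ lie on sheets moved by the local monodromy at $\mathcal X_*$, with $\mathcal X_j\to\mathcal X_*$ and $U(\mathcal Y_j)\to U$. Then $\mathcal W\in\mathbb T(U)$.*

*Proof.* Otherwise, there are tensors $\mathcal Z_j\perp\mathbb T(U(\mathcal Y_j))$ converging to some $\mathcal Z$ with $\langle\mathcal Z,\mathcal W\rangle\ne0$. For large $j$, the line $\mathcal X_j+\mathbb C\mathcal Z_j$ crosses $\Delta$ transversally near $\mathcal X_*$. A small loop in this line, based at $\mathcal X_j$, therefore generates the local monodromy. But $\mathcal Y_j$ is critical for every tensor on the line, so the loop does not move it. ∎

### B. A simple branch point

For a real core $\mathcal G$ of format $\mathbf r$, put $\boldsymbol\Gamma_n=\mathbf G_{\langle n\rangle}\mathbf G_{\langle n\rangle}^T$. On tuples of $R_n\times R_n$ matrices, define the quadratic form
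$$Q_{\mathcal G}(\mathbf C)=\sum_n\|\mathcal G\bullet_n\mathbf C_n\|^2-\frac2{N-1}\sum_{n<m}\langle\mathcal G,\mathcal G\bullet_n\mathbf C_n\bullet_m\mathbf C_m\rangle.$$
Polarization shows that its kernel always contains $(\mathbf I,\dots,\mathbf I)$.

**Lemma 5.** *There is a real core $\mathcal G$ such that:*

- *(i) the $\boldsymbol\Gamma_n$ are invertible, and their condition numbers $\chi_n$ satisfy $\sum_n(1+\chi_n)^{-1}>1$;*
- *(ii) the kernel of $Q_{\mathcal G}$ is one-dimensional.*

*Proof.* Condition (i) is open and (ii) is Zariski open, so it suffices to satisfy them separately. Assume that $R_1$ is the largest rank, and index each mode $n\ge2$ by $0,\dots,R_n-1$. A *tuple* will mean an index $\tau=(\tau_2,\dots,\tau_N)$.

(i) Choose $R_1$ distinct tuples such that, in each mode, the frequencies of the indices differ by at most one. This is possible by successive exchanges. Indeed, if $i$ occurs at least two more times than $j$ in some mode, some occurrence of $i$ can be changed into $j$ without creating a duplicate. This decreases the sum of the squared frequencies.

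Let the $i$th mode-1 slice of $\mathcal G$ be the indicator of the $i$th tuple. Then $\boldsymbol\Gamma_1=\mathbf I$. The other $\boldsymbol\Gamma_n$ are diagonal and hold the frequencies, which are positive since $R_1\ge R_n$. Hence $\chi_n\le2$, and the sum is at least $1/2+2/3$.

(ii) Take all tuples with $|\tau|=\sum_n\tau_n<R_1$. There are at least $R_1$ of them, and $|\tau|$ takes at most $R_1$ values. Split them into $R_1$ nonempty classes on which $|\tau|$ is constant, and use the classes as mode-1 indices. Let $\mathcal G$ be the indicator of the set $\Sigma$ of all elements $(\text{class of }\tau,\tau)$.

Distinct elements of $\Sigma$ differ in at least two positions. Give index $i$ the weight $i$ in modes $n\ge2$, and give the class of $\tau$ the weight $-|\tau|$. The weights in each element of $\Sigma$ then sum to zero. Join $(n,i)$ to $(m,j)$, for $n\ne m$, when both occur in one element. Every index occurs, and this graph contains a triangle. It is connected, since any tuple can be lowered to zero one coordinate at a time.

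Let $\mathbf C$ be in the kernel. Differentiating $Q_{\mathcal G}$ shows that $\mathbf C_n(a,i)$ is an average, taken over all $e\in\Sigma$ with $e_n=i$ and all $m\ne n$. The term for $(e,m)$ is $\mathbf C_m(e'_m,e_m)$, where $e'\in\Sigma$ has $e'_n=a$ and agrees with $e$ outside $\{n,m\}$. There is at most one such $e'$, and the term is zero if there is none.

If $a=i$, then $e'=e$. The diagonal entries thus form a harmonic function on a connected graph, and are all equal.

If $a\ne i$, then $e'_m\ne e_m$. Suppose that the largest modulus of an off-diagonal entry is positive, and call the off-diagonal entries attaining it *extremal*. Define the *shift* of $\mathbf C_n(a,i)$ as the weight of $a$ minus that of $i$. By the averaging property, an extremal entry of shift $s$ in column $(n,i)$ forces one of shift $-s$ in every adjacent column. The graph is connected and not bipartite, so every column has extremal entries of both shifts $s$ and $-s$. But all off-diagonal entries of column $(2,0)$ have positive shift, a contradiction. ∎

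Fix such a core, and suppose that $I_n\ge2R_n$. Let $\mathbf E_n=[\mathbf I\ \mathbf 0\ \mathbf 0]^T$ and $\mathbf J_n=[\mathbf 0\ \mathbf I\ \mathbf 0]^T$ have size $I_n\times R_n$. For a set $A$ of modes, let $\mathcal G_A$ be $\mathcal G$ multiplied by $\mathbf J_n$ in the modes of $A$ and by $\mathbf E_n$ in the others. Put
$$\mathcal X_0=\mathcal G_\emptyset+\frac1{N-1}\sum_{|A|=2}\mathcal G_A+\mathcal G_{\{1,2,3\}},\qquad\mathcal W=\sum_{|A|=1}\mathcal G_A.\tag{3}$$

**Lemma 6.** *(i) For $\mathcal X$ near $\mathcal X_0$, the critical points near $\mathcal G_\emptyset$ are two points $\mathcal Y_\pm$, parametrized by $\pm\sqrt{h(\mathcal X)}$. The function $h$ is analytic and real on real tensors, it vanishes at $\mathcal X_0$, and $\nabla h(\mathcal X_0)$ is a negative multiple of $\mathcal W$. If $h\ne0$, then $U_n(\mathcal Y_+)\cap U_n(\mathcal Y_-)=0$ for all $n$. If $\mathcal X$ is real and $h<0$, then $\mathcal Y_\pm$ are nonreal.*

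*(ii) If $\mathcal W\in\mathbb T(U)$, where $\dim U_n=R_n$, then $U=U(\mathcal G_\emptyset)$.*

*Proof.* (i) Parametrize $\mathbb S$ near $\mathcal G_\emptyset$ by the core $\mathcal G+\mathcal H$ and the factors $[\mathbf I\ \mathbf C_n^T\ \mathbf D_n^T]^T$. The squared distance to $\mathcal X_0$ has no linear term, and its quadratic term is
$$\|\mathcal H\|^2+\sum_n\|\mathcal G\bullet_n\mathbf D_n\|^2+Q_{\mathcal G}(\mathbf C).$$
The kernel is the line $\mathcal H=0$, $\mathbf D_n=\mathbf 0$, $\mathbf C_n=\xi\mathbf I$, whose tangent vector in $V$ is $\mathcal W$. Along this line, the squared distance is a constant plus $-2\|\mathcal G\|^2\xi^3+O(\xi^4)$.

Eliminate the variables other than $\xi$ by the implicit function theorem. With $\mathcal Z=\mathcal X-\mathcal X_0$, the remaining critical equation is
$$3\|\mathcal G\|^2\xi^2+\langle\mathcal Z,\mathcal W\rangle+O(|\xi|^3+|\xi|\|\mathcal Z\|+\|\mathcal Z\|^2)=0.$$
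Weierstrass preparation turns it into $(\xi-a(\mathcal X))^2=h(\mathcal X)$, with $h$ as stated. The blocks $\mathbf C_n$ of the two solutions differ by $2\sqrt h\,(\mathbf I+o(1))$. This matrix is invertible when $h\ne0$, so the column spaces meet trivially.

(ii) Let $\mathbf u$ range over the row vectors annihilating $U_n$, and put
$$P_n=\{\mathbf u\mathbf E_n\},\qquad P'_n=\{\mathbf u\mathbf J_n:\mathbf u\mathbf E_n=\mathbf 0\}.$$
With $p_n=\dim P_n$, we have $\dim P_n'\ge(I_n-R_n-p_n)-(I_n-2R_n)=R_n-p_n$. Let $\boldsymbol\Pi_n$ and $\boldsymbol\Pi_n'$ be the Hermitian projectors with row spaces $P_n$ and $P_n'$.

Since $\mathcal W\in\mathbb T(U)$, contracting it with annihilators in two modes $n\ne m$ gives zero. Look first at a component of this contraction with $\mathbf J$ in a third mode, and then at the component with $\mathbf E$ in all remaining modes. We obtain
$$\mathcal G\bullet_n\boldsymbol\Pi_n\bullet_m\boldsymbol\Pi_m=0,\qquad\mathcal G\bullet_n\boldsymbol\Pi'_n\bullet_m\boldsymbol\Pi_m=0.$$
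Thus $\mathcal G\bullet_n\boldsymbol\Pi_n'$ and the tensors $\mathcal G\bullet_m\boldsymbol\Pi_m$, $m\ne n$, are projections of $\mathcal G$ that are mutually orthogonal in the Hermitian sense. Put $b_m=\|\mathcal G\bullet_m\boldsymbol\Pi_m\|^2\ge p_m\lambda_{\min}(\boldsymbol\Gamma_m)$. Bessel's inequality gives
$$\sum_{m\ne n}b_m\le\operatorname{Tr}\{(\mathbf I-\boldsymbol\Pi_n')\boldsymbol\Gamma_n\}\le p_n\lambda_{\max}(\boldsymbol\Gamma_n)\le\chi_nb_n.$$
Hence $b_n\ge(1+\chi_n)^{-1}\sum_mb_m$. Summing over $n$ and using Lemma 5(i) shows that every $b_n$ is zero. So $P_n=0$, and $U_n$ is the column space of $\mathbf E_n$. ∎

### C. The group and its consequences

**Theorem 7.** *Let $N\ge3$ and $\kappa=1+\sum_nR_n$. If $\mathbf r=(1,\dots,1)$, or if $I_n\ge\kappa R_n$ for all $n$, then $d\ge6$ and $\mathrm{Mon}=S_d$.*

*Proof. Step 1: a transposition.* In both cases $I_n\ge2R_n$, so Lemma 6 applies. The hypersurface $\{h=0\}$ lies in $\Delta$, and the smooth points of $\Delta$ are dense in it. At such a point, the local monodromy exchanges $\mathcal Y_+$ and $\mathcal Y_-$. We claim that it moves nothing else when the point is close enough to $\mathcal X_0$.

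If not, Lemma 4 and compactness give critical points $\mathcal Y_j\notin\{\mathcal Y_+,\mathcal Y_-\}$ of tensors $\mathcal X_j\to\mathcal X_0$, with $U(\mathcal Y_j)\to U$ and $\mathcal W\in\mathbb T(U)$. By Lemma 6(ii), $U=U(\mathcal G_\emptyset)$. For large $j$, the bilinear form is then nondegenerate on $\bigotimes_nU_n(\mathcal Y_j)$, and $\mathcal Y_j$ is the projection of $\mathcal X_j$ onto this space. Hence $\mathcal Y_j\to\mathcal G_\emptyset$, contradicting Lemma 6(i).

*Step 2: disjoint pairs.* Call $\mathcal Y,\mathcal Z\in\mathbb S$ *disjoint* if $U_n(\mathcal Y)\cap U_n(\mathcal Z)=0$ in at least three modes. Then $\mathbb T(U(\mathcal Y))\cap\mathbb T(U(\mathcal Z))=0$. Indeed, in bases adapted to both subspaces, the first space requires at least two of three such indices to belong to $\mathcal Y$, and the second requires two to belong to $\mathcal Z$.

The conditions that $\mathcal Y$ and $\mathcal Z$ both be critical for $\mathcal X$ are therefore independent. So the triples $(\mathcal Y,\mathcal Z,\mathcal X)$ form an affine bundle over a Zariski open subset of $\mathbb S\times\mathbb S$. It is irreducible, so all disjoint pairs of critical points lie in one orbit of $\mathrm{Mon}$. The pair $\mathcal Y_\pm$ is disjoint. By Step 1, $\mathrm{Mon}$ contains the transposition of every disjoint pair. It remains to show that these pairs connect all critical points of some $\mathcal X\notin\Delta$.

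*Step 3: large dimensions.* Place $\kappa$ copies of $\mathcal G$ in disjoint diagonal blocks. Each copy is a nondegenerate critical point of their sum, because the residual lies outside its block in all $N\ge3$ modes and so does not affect the gradient or the Hessian. A nearby $\mathcal X\notin\Delta$ thus has critical points $\mathcal Y_1,\dots,\mathcal Y_\kappa$ whose mode-$n$ spaces are linearly independent for each $n$. These points are pairwise disjoint.

For any critical point $\mathcal Z$, the space $U_n(\mathcal Z)$ meets at most $R_n$ of the spaces $U_n(\mathcal Y_j)$ nontrivially. Since $\kappa>\sum_nR_n$, the point $\mathcal Z$ is disjoint from some $\mathcal Y_j$. This proves connectivity. Moreover $d\ge\kappa$, and $\kappa\ge6$ unless $\mathbf r=(1,\dots,1)$.

*Step 4: rank one.* Here $d\ge6$ by [9]. We show that distinct critical points of a general $\mathcal X$ are disjoint. By irreducibility, they satisfy $\langle\mathcal Y,\mathcal Y\rangle\ne0$. Write two of them as $\mathcal Y=\lambda\bigotimes_n\mathbf p_n$ and $\mathcal Z=\mu\bigotimes_n\mathbf q_n$, with $\mathbf p_n^T\mathbf p_n=\mathbf q_n^T\mathbf q_n=1$. If they are not disjoint, we may assume that $\mathbf p_n=\mathbf q_n$ for $n\ge3$.

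If also $\mathbf p_2=\pm\mathbf q_2$, both points are the projection of $\mathcal X$ onto $\mathbb C^{I_1}\otimes\mathbf p_2\otimes\dots\otimes\mathbf p_N$, so they coincide. The case $\mathbf p_1=\pm\mathbf q_1$ is the same.

Otherwise, their tangent spaces meet in the plane spanned by $\mathbf q_1\otimes\mathbf p_2\otimes\mathbf p_3\otimes\cdots$ and $\mathbf p_1\otimes\mathbf q_2\otimes\mathbf p_3\otimes\cdots$. The difference $\mathcal Y-\mathcal Z$ must be orthogonal to this plane. With $c_n=\mathbf p_n^T\mathbf q_n$, this means $\lambda c_1=\mu c_2$ and $\lambda c_2=\mu c_1$. So either $c_1=c_2=0$, or $(\lambda,c_1)=\pm(\mu,c_2)$.

Together with the condition on mode 3, this confines the pair to codimension at least three in $\mathbb S\times\mathbb S$. For each such pair, $\mathcal X$ ranges over an affine space of dimension $\dim V-2\dim\mathbb S+2$. These tensors therefore fill a set of dimension less than $\dim V$. ∎

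**Corollary 8.** *Under the hypotheses of Theorem 7, let $\mathcal X$ be real and generic.*

- *(i) If all $d$ critical points are real, the best approximation is obtained with arithmetic, square roots and one symmetric eigendecomposition of order $d$.*
- *(ii) Otherwise, neither $\varepsilon(\mathcal X)$ nor any real critical point is $(d-1)$-computable. The best approximation is obtained with arithmetic and one non-Hermitian eigenproblem of order $d$.*

*Case (ii) holds at all generic points of a nonempty open set.*

*Proof.* Let $\mathbf C$ be the companion matrix of the polynomial in Lemma 3. By that lemma, a critical point is real exactly when its value is real. The least real eigenvalue of $\mathbf C$ is therefore $\varepsilon(\mathcal X)$, and it determines the best approximation rationally.

In case (i), Hermite's Hankel matrix $\mathbf H$ of power sums of the roots is positive definite, and $\mathbf{HC}$ is symmetric. The Cholesky factorization $\mathbf H=\mathbf{LL}^T$ gives the symmetric matrix $\mathbf L^T\mathbf C\mathbf L^{-T}$, which is similar to $\mathbf C$.

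In case (ii), each real critical value has type $d$ by Theorem 7, and Lemma 1 applies. The last claim follows from Lemma 6(i). ∎

Case (i) does occur. The $2\times2\times2$ tensor $\mathbf e_1^{\otimes3}+\mathbf e_2^{\otimes3}$ has six real nondegenerate rank-one critical points, and these persist under perturbation. They are its two terms and the tensors $\frac14\bigotimes_n(\mathbf e_1+s_n\mathbf e_2)$, with signs satisfying $s_1s_2s_3=1$.

## V. CLASSIFICATION OF ALL FORMATS AND RANKS

We now allow real or complex tensors of any dimensions. Padding a tensor with zeros does not change its optimal error, because projection onto the original format increases neither ranks nor distances. We use this and the next lemma to reduce every problem that is not a matrix problem to the target $(R,R,1)$.

### A. Removing a dominant block

**Lemma 9.** *Let $A$ be a set of at least two modes that contains all truncated modes. Let $\mathcal B\oplus\mathcal X'$ be block diagonal along the modes of $A$, the other modes being shared. Suppose that $\mathcal B$ has both size and rank $a_n<R_n$ in each mode $n\in A$, and put $a_n=0$ for $n\notin A$. Then*
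$$\lim_{s\downarrow0}\varepsilon_{\mathbf r}(s^{-1}\mathcal B\oplus\mathcal X')=\varepsilon_{\mathbf r-\mathbf a}(\mathcal X').$$

*Proof.* Keeping the first block shows that the error never exceeds the right-hand side. Let $\mathbf P_n$, $n\in A$, be optimal modal projectors of ranks $R_n$. Since the error is bounded, $\mathbf I-\mathbf P_n$ is $O(s)$ on the first $a_n$ coordinates. Hence the off-diagonal blocks of $\mathbf P_n$ are $O(s)$. Along a subsequence, $\mathbf P_n\to\mathbf I\oplus\mathbf P_n'$, where $\mathbf P_n'$ has rank $R_n-a_n$.

The projection of $s^{-1}\mathcal B$ contributes $O(s^{|A|-1})$ to the block of $\mathcal X'$, and this tends to zero. The error in that block therefore tends to the error of projecting $\mathcal X'$ by the $\mathbf P_n'$, which is at least $\varepsilon_{\mathbf r-\mathbf a}(\mathcal X')$. ∎

### B. The basic instances

**Proposition 10.** *In each of the following cases there is a real tensor $\mathcal X$ whose optimal error is the same over $\mathbb R$ and $\mathbb C$, and has type $d$ over a countable real field containing $K_0(\mathcal X)$:*

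- *(i) $N\ge3$ and $\mathbf r=(1,\dots,1)$, with $d$ the number of critical points;*
- *(ii) $\mathbf i=(R+1,R+1,2)$ and $\mathbf r=(R,R,1)$, for any $R\geq1$, with $d=6$.*

*Proof.* (i) Take $\mathcal G=1$ in (3), and add to $\mathcal X_0$ a small positive multiple of the all-ones tensor. The result has positive entries and $h<0$. Choose a generic $\mathcal X$ with both properties. Its error has type $d$ by Lemmas 3 and 6 and Theorem 7. Since $\mathcal X$ is positive, replacing complex rank-one factors by their entrywise moduli cannot decrease the modulus of their correlation with $\mathcal X$. So the real and complex errors agree.

(ii) The case $R=1$ is covered by (i). For $R\ge2$, define the two slices of $\mathcal X$ by
$$w_1\mathbf X_1+w_2\mathbf X_2=\begin{bmatrix}w_1&\sqrt2\,w_2\\0&w_1\end{bmatrix}\oplus\frac{\ell(\mathbf w)}{\sqrt{R-1}}\,\mathbf I_{R-1},\qquad\ell(\mathbf w)=aw_1+bw_2,$$
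where $a,b>0$ and $a^2+b^2\ge R$. For unit $\mathbf w$, let $\sigma$ be the smaller singular value of the first block. That block has squared norm $2$, so $\sigma\le1$. By the Eckart–Young theorem,
$$\|\mathcal X\|^2-\varepsilon(\mathcal X)=\max_{\|\mathbf w\|=1}\Big(2+|\ell|^2-\min\Big\{\sigma^2,\frac{|\ell|^2}{R-1}\Big\}\Big)=\max_{\|\mathbf w\|=1}\big(2+|\ell|^2-\sigma^2\big).$$
For the second equality, note that both maxima are at least $R+1$. Both functions are below $R+1$ where $|\ell|^2<R-1$, and they agree elsewhere.

Since $\sigma$ depends only on $|w_1|$ and $|w_2|$, the maximum is attained at a nonnegative $\mathbf w$ over either field. Write $\mathbf w=(\sqrt2\,t,\,t^2-1)/\sqrt{t^4+1}$, with $t\in[1,\infty]$. Then $\sigma^2=2/(t^4+1)$, and the function to be maximized is $2+b^2+2g(t)$, where
$$g(t)=\frac{\beta t^3+\alpha t^2-\beta t-1}{t^4+1},\qquad\alpha=a^2-b^2,\quad\beta=\sqrt2\,ab.$$
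We have $g'(t)=-p(t)/(t^4+1)^2$, with
$$p(t)=\beta(t^2+1)(t^4-4t^2+1)+2\alpha(t^5-t)-4t^3.$$
As $p(1)<0$ and $p(t)>0$ for large $t$, the maximum is attained at a root $t_*$ of $p$.

Choose $a,b$ algebraically independent over $K_0$, large, and with ratio close to one. Then $p$ has nonreal roots near $\pm\sqrt{-1}$. Put $K=K_0(\sqrt2,\sqrt{R-1},a,b)$.

To find the Galois group, regard $a,b$ as indeterminates. The roots of $p$ describe the intersection of a general line with the plane curve
$$t\mapsto(t^6-3t^4-3t^2+1:t^5-t:t^3).$$
This parametrization is birational. Indeed, the fiber over $(1:0:0)$ consists of $0$ and $\infty$, both unramified, so the degree is at most two. Degree two would require an involution $t\mapsto\gamma/t$ preserving both $t^3-3t-3t^{-1}+t^{-3}$ and $t^2-t^{-2}$. The first forces $\gamma=1$, which changes the sign of the second.

The monodromy group of the general line section of an irreducible complex plane curve is the full symmetric group [16, Ch. III, §1]. So $p$ has group $S_6$ over $\mathbb C(\alpha,\beta)$. The extension $\mathbb C(a,b)/\mathbb C(\alpha,\beta)$ is abelian, because $(a\pm\sqrt{-1}\,b)^2=\alpha\pm\sqrt{-2}\,\beta$. Hence the group contains $A_6$ over $\mathbb C(a,b)$, and therefore over $K$.

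Since $A_6$ is primitive, $g(t_*)$ either lies in $K$ or generates $K(t_*)$. In the first case, its derivative with respect to $\alpha$, namely $t_*^2/(t_*^4+1)$, would lie in $K$ too. Then $t_*$ would have degree at most four, which is false. Thus $\varepsilon(\mathcal X)$ generates $K(t_*)$ and has type $6$. ∎

### C. Main result

Say that $(\mathbf i,\mathbf r)$ is a *matrix case* if at most one mode is truncated, or if exactly two modes are truncated and at least one of these two is saturated.

**Theorem 11.** *Consider (1) over $\mathbb R$ or $\mathbb C$, with any format and target. In a matrix case, one truncated SVD gives a best approximation of every tensor. In every other case, there is a nonempty open set on which neither $\varepsilon(\mathcal X)$ nor any best approximation is $5$-computable for any generic $\mathcal X$.*

*Proof.* The rank constraint on a saturated mode follows from the other constraints. So at most one constraint remains in a matrix case, and the Eckart–Young theorem applies.

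Otherwise, it suffices to treat $\varepsilon(\mathcal X)$, which is obtained from a best approximation by arithmetic. We reduce to Proposition 10(ii) and apply Lemma 2.

*Case 1: two modes are truncated and not saturated.* Call them 1 and 2, with $R_1\ge R_2$, and put $q=\prod_{n\ge3}R_n$. Then $R_1<qR_2$, so $q\ge2$. By zero padding, it suffices to work in the format $(R_1+1,R_2+1,R_3,\dots,R_N)$. Its last $N-2$ modes are unconstrained, and we merge them into one mode of size $q$. Set
$$a_2=R_2-1,\qquad a_1=\min\{R_1-1,\,qa_2\},\qquad R=R_1-a_1.$$
Then $a_2\le a_1\le qa_2$ and $1\le R\le q-1$.

There is an integer tensor $\mathcal B$ of format $(a_1,a_2,q)$ with ranks $a_1,a_2$ in its first two modes. For its mode-1 slices, take $a_1$ distinct matrix units that cover all $a_2$ rows. The block is empty if $a_2=0$.

Lemma 9 leaves the format $(R+1,2,q)$ with target $(R,1,q)$. Use only $R+1$ indices of the third mode. The first two constraints force the third rank to be at most $R$, so this is the problem of Proposition 10(ii) with its modes permuted. Lemma 2, applied in the original format, gives the result.

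*Case 2: no two such modes exist.* Since we are not in a matrix case, at least three modes are truncated, and two of them are saturated. If these are modes 1 and 2, then $R_1=qR_2$ and $R_2=qR_1$. Hence $\mathbf r=(R,R,1,\dots,1)$, with $I_1,I_2>R$. Pad the tensor of Proposition 10(ii) with zeros and apply Lemma 2 with $\mathcal B=0$. ∎

For cubical problems, the constant 5 can be replaced by a number exponential in $I-R$, as follows from (2) and the next statement.

**Corollary 12.** *Let $N\ge3$, $\mathbf i=(I,\dots,I)$ and $\mathbf r=(R,\dots,R)$, with $R<I$, over $\mathbb R$ or $\mathbb C$. At all generic points of a nonempty open set, $\varepsilon(\mathcal X)$ is not $k$-computable for any $k<d_N(I-R+1)$.*

*Proof.* In Lemma 9, let $A$ contain all modes and let $\mathcal B$ be the unit diagonal tensor of size $R-1$. Take $\mathcal X'$ from Proposition 10(i), and apply Lemma 2. ∎

## VI. RANDOM TENSORS

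For rank one, the failure extends from an open set to nearly all tensors. The determinant estimate below is of a kind standard for random landscapes [17], [18].

**Proposition 13.** *Fix $N\ge3$, and let $\mathcal X\in\mathbb R^{I\times\dots\times I}$ have independent standard normal entries. As $I\to\infty$, the probability that its best rank-one approximation is $(d_N(I)-1)$-computable is at most $(N-1)^{-NI/2+o(I)}$.*

*Proof.* Let $Z$ be the number of real critical points, and put $M=N(I-1)$. By [11, Thm. 1.1],
$$\mathbb EZ=(2\pi)^{N/2}\,2^{-NI/2}\,\Gamma(I/2)^{-N}\;\mathbb E|\det(w\mathbf I_M+\mathbf H)|.$$
Here $\mathbf H$ is symmetric, with $N$ zero diagonal blocks of size $I-1$. Its entries above these blocks, and $w$, are independent standard normal variables. By Stirling's formula, the prefactor is $(e/I)^{M/2}e^{o(I)}$.

Each row of $\mathbf H$ has $s^2=(N-1)(I-1)$ random entries. By the moment method, the expected spectral distribution of $\mathbf H/s$ tends to the semicircle law $\rho$ on $[-2,2]$. Since the second moments are bounded, the convergence is uniform over $1$-Lipschitz test functions.

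Fix $\eta>0$, and put $f_y(x)=\frac12\log((x+y)^2+\eta^2)$. The logarithmic potential of $\rho$ is at most $y^2/4-1/2$, and its density is at most $1/\pi$. Hence $\int f_y\,\mathrm d\rho\le y^2/4-1/2+\eta$.

The function $\operatorname{Tr}f_y(\mathbf H/s)$ is $O(1/\eta)$-Lipschitz in the Gaussian entries. With $y=w/s$, Gaussian concentration gives, uniformly in $w$,
$$\mathbb E\big[\,|\det(w\mathbf I_M+\mathbf H)|\;\big|\;w\big]\le s^M\exp\Big(\frac{Nw^2}{4(N-1)}+M\big(\eta-\tfrac12+o(1)\big)\Big).$$
Since $N/(4(N-1))\le3/8$, averaging over $w$ costs a constant factor. As $\eta$ is arbitrary, $\mathbb EZ\le(N-1)^{NI/2+o(I)}$.

By Corollary 8, computability almost surely requires $Z=d_N(I)$. Markov's inequality and (2) complete the proof. ∎

## VII. CONCLUSION

Outside the matrix cases, no finite combination of SVDs, radicals and arithmetic solves the best low-mrank approximation problem, even for almost all inputs. For real tensors of order at least three, with a rank-one target or sufficiently large dimensions, a single nonreal critical point of a generic tensor prevents such an algorithm from returning any real critical point of mrank $\mathbf r$. The missing operation is a non-Hermitian eigenproblem whose order is the number of critical points.

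Two extensions are not proved here. One is that the Galois group is fully symmetric outside the matrix cases without any assumption on the dimensions. The other is a probability bound like that of Proposition 13 for higher mrank.
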